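# The Inviscid Limit of the Three-Dimensional Navier-Stokes Equations with No-Slip Walls under Arbitrarily Small Control Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Distributed control of the Navier-Stokes equations in a smooth bounded three-dimensional domain with no-slip walls is studied as the viscosity $\nu$ tends to zero. Every Euler flow which is smooth on a given time interval, and whose initial velocity vanishes on the wall, is shown to be the limit in the energy norm of strong Navier-Stokes solutions with the same initial velocity. These are driven by additional $\nu$-dependent forces which tend to zero in a Hölder norm. No analyticity, symmetry or sign of the pressure gradient is required. Consequently, if pointwise control bounds leave any positive margin around the force of such a flow, the tracking problem with an enstrophy term has minimum value $O(\nu^{-1/2})$. If the flow also satisfies the Euler optimality system and a coercivity condition, optimal controls converge to its force for enstrophy weights $\nu\ll\alpha_R\ll\nu^{1/2}$. Potential flow past a smooth body is treated as well.

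## 1 Introduction

Among the parameters of a flow control problem, the Reynolds number has a special role, because the values of practical interest lie close to a singular limit. Two questions arise there when the actuation is limited:

- A viscous fluid tends to separate from a wall under an adverse pressure gradient. Can a force much weaker than this gradient keep the flow close to the ideal one?
- Is an optimal control of the ideal fluid close to an optimal control of the slightly viscous fluid?

We study both questions for the problem

$$
\text{minimize } J(y,u)=\frac{\alpha_Q}{2}\|y-y_Q\|_{L^2(Q)}^2+\frac{\alpha_T}{2}\|y(T)-y_T\|_{L^2(\Omega)}^2+\frac{\alpha_R}{2}\|\operatorname{curl}y\|_{L^2(Q)}^2+\frac{\gamma}{2}\|u\|_{L^2(Q)}^2 \tag{1}
$$

subject to

$$
y_t+(y\cdot\nabla)y-\nu\Delta y+\nabla\pi=u,\quad \operatorname{div}y=0\ \text{ in }Q,\qquad y=0\ \text{ on }\Sigma, \tag{2}
$$

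$$
y(0)=y_0,\qquad a\le u\le b\ \text{ in }Q. \tag{3}
$$

Here $\Omega\subset\mathbb R^3$ is a bounded domain with $C^\infty$ boundary $\Gamma$, $Q=(0,T)\times\Omega$, $\Sigma=(0,T)\times\Gamma$, $\alpha_Q,\alpha_T,\alpha_R\ge0$ and $\gamma>0$. We call this problem **(P)** and denote its minimum value by $\Phi(\nu)$.

Griesse, Hintermüller and Hinze [9] proved for the planar version of **(P)** that solutions satisfying a coercivity condition are directionally differentiable with respect to $\nu$ and the other data. They also expanded $\Phi$ about a positive nominal viscosity. The endpoint $\nu=0$ lies outside this theory. The energy inequality gives only $\Phi(\nu)=O(\nu^{-1})$. By Kato's theorem [11], improving the enstrophy bound to $o(\nu^{-1})$ for the uncontrolled flow, within the lifespan of the smooth Euler solution, is equivalent to the inviscid limit. That problem is open.

Our main result, Theorem 4.1, shows that in three dimensions an arbitrarily small amount of control removes this obstacle. Let $y^*$ be any Euler flow that is smooth on $\overline Q$, with force $u^*$ and with $y^*(0)=y_0$ vanishing on $\Gamma$. For each tolerance and all sufficiently small $\nu$, there is a force uniformly within that tolerance of $u^*$ whose Navier-Stokes solution is strong and *equals* $y^*$ outside a layer of width $O(\sqrt\nu)$. The constants depend polynomially on the inverse tolerance. The consequences are as follows.

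- The inviscid limit holds with forces satisfying $\|u_\nu-u^*\|_{C^\sigma(\overline Q)}\le C\nu^\sigma$, where $\sigma>0$ is an absolute constant (Corollary 4.2). For a Baire generic $\nu$-independent force in the $C^\sigma$ closure of the forces $u^*$, it holds along a sequence of viscosities (Corollary 4.3).
- If $u^*$ satisfies the bounds with a positive margin, then $\Phi(\nu)=O(\nu^{-1/2})$ (Theorem 5.2). If the bounds are narrow, $\alpha_R>0$ is fixed and $y^*$ slips somewhere on the wall, then $\Phi(\nu)\ge c\log(1/\nu)$ (Proposition 5.3).
- If there is a positive margin and $(y^*,u^*)$ satisfies the Euler optimality system and a coercivity condition, then global minimizers of **(P)** converge to it at an explicit rate when $\nu\ll\alpha_R\ll\sqrt\nu$ (Theorem 5.5).

The control must be allowed to act along the whole wall. The construction uses the third dimension, and we do not settle the planar case.

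We now compare with earlier work. Without control, the no-slip inviscid limit is known for short times for analytic data [20] and for vorticity initially away from the wall [15], and under symmetry or stability assumptions; see the survey [16]. Prandtl's layer can blow up [6, 12] or be unstable [8]. The general estimate of [22] bounds the discrepancy from the Euler flow but does not make it vanish.

With control, cutting off $y^*$ by Kato's corrector at distance $\sqrt\nu$ from the wall requires a force that is small in $L^p$ for $p<\infty$. This force has order one pointwise, so it violates narrow bounds (3). Global controllability with no-slip walls was recently proved in [10, 14], following [4]. Those papers also generate mean effects by oscillations, but the viscosity is fixed and no bound is imposed on the controls. We are not aware of an earlier result giving the inviscid limit for general smooth three-dimensional flows with uniformly small forces.

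Our mechanism is the lift-up effect [7, 13], by which weak streamwise rolls in a shear flow produce much stronger streaks. Vortex generators use this effect to delay separation; see the experiments in [17]. Our mean profile imitates the viscous sublayer and the small-defect region of a turbulent boundary layer. From convex integration we borrow the production of a stress by oscillations [5], transported phases restarted on short intervals [2], and disjoint time slots with a temporal corrector [3]. What has to be added is an arrangement in which the force itself, and not merely an antiderivative, is uniformly small despite a shear of order $\nu^{-1/2}$ and an arbitrary cross flow.

Section 2 fixes the setting. Section 3 constructs a mean boundary layer whose only significant defect is a stress parallel to the shear. In Section 4 this stress is supplied by rolls and streaks, which proves the main result. Section 5 contains the applications to **(P)**, and Section 6 treats stationary outer flows.

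## 2 Preliminaries

Let $H$ and $V$ be the closures of the solenoidal test fields in $L^2(\Omega)$ and $H^1(\Omega)$, respectively. The scalar product of $L^2(\Omega)$ is written $(\cdot,\cdot)$. A *weak solution* of (2) is a distributional solution $y\in C_w([0,T];H)\cap L^2(V)$ that satisfies the energy inequality on every interval $[0,t]$. We put

$$
E(y)=\|\nabla y\|_{L^2(Q)}^2=\|\operatorname{curl}y\|_{L^2(Q)}^2 .
$$

A solution is *strong* if it belongs to $L^2(H^2)\cap H^1(L^2)$. A strong solution is unique among weak solutions, and it persists and varies continuously under small perturbations of $u$ in $L^2(Q)$; see [19, 21].

An *Euler pair* $(y^*,u^*)$ consists of fields that are $C^\infty$ on $\overline Q$ and satisfy, with a smooth pressure $\pi^*$,

$$
y^*_t+(y^*\cdot\nabla)y^*+\nabla\pi^*=u^*,\qquad \operatorname{div}y^*=0,\qquad y^*\cdot n=0\ \text{ on }\Sigma .
$$

Its slip velocity is $U=y^*|_{\overline\Sigma}$. In a fixed collar of $\Gamma$ we write $z=\operatorname{dist}(x,\Gamma)$ and $n=\nabla z$. Functions on $\Gamma$ are extended constantly along normals. We fix a smooth nonincreasing function $\chi$ with $\chi=1$ on $(-\infty,1]$ and $\chi=0$ on $[2,\infty)$, such that $\sqrt{1-\chi}$ is smooth.

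Let $\zeta$ be a smooth solenoidal field on $\overline Q$ that is tangent to $\Gamma$. In the collar it has a smooth vector potential $\Theta$ vanishing on $\Gamma$. Kato's corrector [11] is $\zeta_\ell=\operatorname{curl}(\chi(z/\ell)\Theta)$. It equals $\zeta$ for $z\le\ell$, vanishes for $z\ge2\ell$, and satisfies

$$
|\zeta_\ell|+|\partial_t\zeta_\ell|+\ell|\nabla\zeta_\ell|\le C. \tag{4}
$$

The next lemma is a quantitative form of Kato's argument. Matrices in $L^\infty$ carry the operator norm.

**Lemma 2.1 (Comparison with Ideal Flow)** *Let $y$ be a weak solution with force $u$, let $\nu$ be small, and put $\varrho=(\nu+\nu E(y))^{1/2}$. For $\zeta$ as above and all $t$,*

$$
(y(t),\zeta(t))-(y(0),\zeta(0))=\int_0^t\big[(y,\zeta_t)+((y\cdot\nabla)\zeta,y)+(u,\zeta)\big]\,dt'+O(\varrho). \tag{5}
$$

*If $(y^*,u^*)$ is an Euler pair with $y^*(0)=y(0)$ and $M=\|\nabla y^*\|_{L^\infty}$, then*

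$$
\|y-y^*\|_{L^\infty(L^2)}\le e^{MT}\big(\sqrt T\,\|u-u^*\|_{L^2(Q)}+C\sqrt\varrho\big). \tag{6}
$$

*The constants are uniform for $y(0)$ and $u$ in bounded subsets of $H$ and $L^2(Q)$.*

**Proof:** Test (2) with $\zeta-\zeta_\nu$. By (4) and Hardy's inequality, the terms not displayed in (5) are bounded by $C(\sqrt\nu+\nu E+\sqrt{\nu E})$. The energy inequality gives $\nu E\le C$, and (5) follows.

Now put $w=y-y^*$. Combining (5) for $\zeta=y^*$ with the two energy balances gives

$$
\tfrac12\|w(t)\|_{L^2}^2\le\int_0^t\big[(u-u^*,w)-((w\cdot\nabla)y^*,w)\big]\,dt'+C\varrho .
$$

Gronwall's lemma yields (6). $\square$

In Sections 3 and 4 an Euler pair is fixed and $\varepsilon>0$ is a small parameter. Constants denoted by $C$ or implied by $O(\cdot)$ are independent of $\varepsilon$ and $\nu$.

A *tame bound* is a bound $C\varepsilon^{-N'}$ with an absolute exponent $N'$. A family of smooth functions is *tame* if its derivatives of each order have a tame bound. The constant and the exponent may depend on the order.

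## 3 The Mean Boundary Layer

Put

$$
\delta=\sqrt{\varepsilon\nu},\qquad Z=z/\delta .
$$

For a tangential field $d(t,x,Z)$, with $(t,x)\in\overline\Sigma$ and $Z\ge0$, define

$$
\begin{aligned}
W[d]&=Z\,\partial_n(y^*\cdot n)-\operatorname{div}_\Gamma\int_0^Zd\,dZ',\\
\mathcal N[d]&=((U+d)\cdot\nabla_\Gamma)d+(d\cdot\nabla)y^*+W[d]\,\partial_Zd,\\
\mathcal P[d]&=\partial_td+\mathcal N[d]_{\rm tan}-\varepsilon^{-1}\partial_Z^2d .
\end{aligned}
$$

The derivatives of $y^*$ are evaluated on $\Gamma$. The equation $\mathcal P[d]=0$ is Prandtl's equation for the velocity defect $d$.

We do not solve this equation. Instead, we place almost all of the defect in the sublayer $Z\le1$, where viscosity dominates the pressure gradient. The resulting friction is handed over to a stress $R(Z)\tau(t,x)$. This stress decays so slowly in $Z$ that a force of order $\varepsilon$ can absorb it.

**Lemma 3.1 (Profile)** *For small $\varepsilon$ there are tangential fields $\Psi(t,x,Z)$, $d=\partial_Z\Psi$ and $\tau(t,x)$, and scalars $S(t,x,Z)$ and $R(Z)\ge0$, with the following properties.*

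*(a) At $Z=0$ we have $\Psi=0$ and $d=-U$. Moreover $|d|\le C$, and $\Psi=0$ for $Z\ge1+4\varepsilon^{-2}$.*

*(b) $\mathcal P[d]=R'\tau+O(\varepsilon)$.*

*(c) $R$ is supported in $I=[1+\varepsilon^3,1+2\varepsilon^{-2}]$, $\sqrt R$ is tame, and $R'=O(\varepsilon^{-4})$. For $Z\in I$, the field $d$ is a tame scalar multiple of $\tau$, and $\partial_Zd=S\tau$ with $S$ tame and $S\ge\varepsilon^3/2$.*

*(d) $\tau$ is tame and its first derivatives are $O(1)$. The field $\Psi$ is tame on $\{|\tau|\ge\varepsilon^5/2\}\times I$.*

*(e) The fields $\Psi$, $\partial_t\Psi$, $d$, $\partial_Zd$, $\partial_td-\varepsilon^{-1}\partial_Z^2d$ and their $x$-derivatives have tame bounds in $C^{1/2}$. The fields $\partial_td$ and $\partial_Z^2d$ have tame bounds in $L^\infty$.*

*(f) If $U(0)=0$, then $\Psi=0$ at $t=0$. If $y^*$ is stationary, all these functions are independent of $t$.*

**Proof:** *Step 1: the sublayer.* On $0\le Z\le1$ let

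$$
d_0=-(1-Z)U,\qquad F=\partial_td_0+\mathcal N[d_0]_{\rm tan},\qquad W_1=W[d_0]\big|_{Z=1}.
$$

Since $d_0$ vanishes identically at $Z=1$, we have $F|_{Z=1}=W_1U$. Let $q$ solve $\partial_Z^2q=F$ with $q=0$ at $Z=0,1$. These functions are smooth and independent of $\varepsilon$.

To match the initial value, let $h(s,Z)$ solve $h_s=h_{ZZ}$ on $0<Z<2$ with homogeneous Dirichlet conditions and

$$
h(0,Z)=\tfrac16\big((1-Z)-(1-Z)^3\big).
$$

The function $h$ is odd about $Z=1$. Its second derivative is the Dirichlet heat flow of $Z-1$, so $|h_s|=|h_{ZZ}|\le1$. Hence $h_Z$ is Lipschitz in $Z$ and $\frac12$-Hölder in $s$. All derivatives of $h$ are bounded near $Z=1$, uniformly for $s\ge0$. On the whole interval they grow at most like powers of $1/s$ as $s\to0$.

Put $U_1=U_t(0)$ if $U(0)\equiv0$, and $U_1=0$ otherwise. Define

$$
d_1=d_0+\varepsilon\big(q-h(t/\varepsilon,Z)U_1\big),\qquad \tau=\partial_Zd_1\big|_{Z=1},
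$$

$$
\tilde d=d_1+\tfrac12\varepsilon W_1(\tau-U)Z(1-Z)^2\qquad(0\le Z\le1).
$$

Then $\tau$ is tame, $\tau-U=O(\varepsilon)$ and $\tau_t=O(1)$. The last two bounds also hold after differentiation in $x$. At $Z=1$,

$$
\tilde d=0,\qquad \partial_Z\tilde d=\tau,\qquad \partial_Z^2\tilde d=\varepsilon W_1\tau . \tag{7}
$$

In $\mathcal P[\tilde d]$ the terms $h_s$ and $h_{ZZ}$ cancel, $\partial_Z^2q$ cancels $F$, and $\mathcal N[\tilde d]-\mathcal N[d_0]=O(\varepsilon)$. Thus $\mathcal P[\tilde d]=O(\varepsilon)$ for $Z\le1$.

*Step 2: the outer region.* For $X=Z-1\ge0$, write $\chi_1=\chi(X/\varepsilon^3)$ and put

$$
S=\varepsilon^3+(1-\varepsilon^3)\chi_1+\varepsilon W_1\int_0^X\chi_1\,dX',\qquad \tilde d=\tau\int_0^XS\,dX',
$$

$$
R=\varepsilon^{-1}(1-\varepsilon^3)(1-\chi_1)\,\chi(\varepsilon^2X)^2 .
$$

Set $R=0$ for $X<0$. This continuation of $\tilde d$ matches (7). The last term of $S$ is $O(\varepsilon^4)$, so $S\ge\varepsilon^3/2$ and $S=\chi_1+O(\varepsilon^3)$.

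For $X\le4\varepsilon^{-2}$, the fields $\tilde d$, $\partial_t\tilde d$ and $\nabla_\Gamma\tilde d$ are $O(\varepsilon)$, and $W[\tilde d]=W_1+O(\varepsilon+X)$. Consequently

$$
W[\tilde d]\,S=W_1\chi_1+O(\varepsilon),\qquad \varepsilon^{-1}\partial_ZS=W_1\chi_1-R'+O(\varepsilon).
$$

The error in the second identity comes from differentiating $\chi(\varepsilon^2X)^2$. Subtracting gives $\mathcal P[\tilde d]=R'\tau+O(\varepsilon)$.

*Step 3: truncation.* Let

$$
\Psi=\chi(\varepsilon^2X/2)\int_0^Z\tilde d\,dZ',\qquad d=\partial_Z\Psi .
$$

Then $d=\tilde d$ for $X\le2\varepsilon^{-2}$. For $2\varepsilon^{-2}\le X\le4\varepsilon^{-2}$, the integral and its first derivatives in $(t,x)$ are $O(\varepsilon^{-1})$, and $\partial_ZS=0$. In this range

$$
|d|+|\partial_td|+|\nabla_\Gamma d|=O(\varepsilon),\quad \partial_Zd=O(\varepsilon^3),\quad \partial_Z^2d=O(\varepsilon^5),\quad W[d]=O(\varepsilon^{-2}).
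$$

This proves (a), (b) and (c).

If $U(0)=0$, then $F|_{t=0}=-(1-Z)U_1$, and so $q|_{t=0}=h(0,\cdot)U_1$. Hence $\tau$ and $\Psi$ vanish at $t=0$. For stationary $y^*$ we have $U_1=0$. This gives (f).

If $U_1\not\equiv0$, then $\tau(0)=0$, so $|\tau|\ge\varepsilon^5/2$ forces $t\ge c\varepsilon^5$. For such $t$ the function $h(t/\varepsilon,Z)$ is tame. This gives (d).

Finally, (e) follows from the matching (7) and the regularity of $h$. Indeed, $h_s$ and $h_{ZZ}$ cancel in $\partial_td-\varepsilon^{-1}\partial_Z^2d$ on the sublayer, and $\int_0^Zh_s\,dZ'=h_Z(s,Z)-h_Z(s,0)$. $\square$

We now return to physical variables. A subscript $x$ denotes differentiation with the fast variables held fixed. With $Z=z/\delta$, set

$$
Y=y^*+\operatorname{curl}(\delta\,\Psi\times n)=y^*+d+\delta\operatorname{curl}_x(\Psi\times n),\qquad
\Pi=\pi^*+\delta\int_Z^\infty\mathcal N[d]\cdot n\,dZ'. \tag{8}
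$$

**Lemma 3.2 (Mean Flow)** *Let $\varepsilon$ be small and $\nu\le\varepsilon^6$. The field $Y$ is solenoidal and vanishes on $\Sigma$, and $(Y,\Pi)=(y^*,\pi^*)$ for $z\ge\varepsilon^{-2}\sqrt\nu$. For some absolute $N'$, the residual*

$$
f_0=Y_t+(Y\cdot\nabla)Y-\nu\Delta Y+\nabla\Pi-u^*
$$

*satisfies*

$$
|f_0-R'\tau|\le C\varepsilon+C\varepsilon^{-N'}\delta,\qquad \|f_0\|_{C^{1/2}(\overline Q)}\le C\varepsilon^{-N'}\delta^{-2}. \tag{9}
$$

**Proof:** The first assertions follow from Lemma 3.1(a). Since $\operatorname{curl}n=0$, we have $n\cdot\operatorname{curl}_x(\Psi\times n)=-\operatorname{div}_x\Psi$. Up to errors of size $C\varepsilon^{-N'}\delta$, Taylor expansion in $z=\delta Z$ therefore gives, in the layer,

$$
\delta^{-1}Y\cdot n=W[d],\qquad (Y\cdot\nabla)Y-(y^*\cdot\nabla)y^*=\mathcal N[d],
$$

$$
(Y-y^*)_t-\nu\Delta Y=\partial_td-\varepsilon^{-1}\partial_Z^2d,\qquad \nabla(\Pi-\pi^*)=-(\mathcal N[d]\cdot n)\,n .
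$$

Outside the layer, $f_0=-\nu\Delta y^*$. Lemma 3.1(b) now gives the first bound.

The exact expression for $f_0$ is a polynomial in the $C^{1/2}$ quantities of Lemma 3.1(e) and in $Z$-integrals of their products. Its coefficients are smooth and contain at most one factor $\delta^{-1}$. Substituting $Z=z/\delta$ costs a further factor $\delta^{-1/2}$ in the Hölder norm. This proves the second bound. $\square$

## 4 The Inviscid Limit under Small Controls

The term $R'\tau$ in (9) is large. However, the stress $R\tau$ is a nonnegative multiple of the shear $S\tau$, and the direction of this shear does not depend on $Z$. These two properties allow us to cancel the term with a weak force.

**Theorem 4.1** *There is an absolute constant $N\ge6$ with the following property. For every smooth bounded domain $\Omega\subset\mathbb R^3$, every $T>0$ and every Euler pair $(y^*,u^*)$, there are $C,\varepsilon_0>0$ such that, whenever*

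$$
0<\varepsilon\le\varepsilon_0,\qquad 0<\nu\le\varepsilon^N,
$$

*there exist a force $u$ and a Lipschitz continuous strong solution $y$ of (2) with:*

*(a) $\|u-u^*\|_{L^\infty(Q)}\le C\varepsilon$ and $\|u-u^*\|_{C^{1/2}(\overline Q)}\le\varepsilon^{-N}\nu^{-1}$;*

*(b) $y=y^*$ and $u=u^*-\nu\Delta y^*$ wherever $z\ge\varepsilon^{-2}\sqrt\nu$;*

*(c) $|y|\le C$ and $|\nabla y|\le\varepsilon^{-N}\nu^{-1/2}$;*

*(d) $y(0)=y^*(0)$, provided that $y^*(0)$ vanishes on $\Gamma$.*

**Proof:** Put $\eta=\delta^{1/13}$ and $\mathcal D=\partial_t+Y\cdot\nabla$. We look for $y=Y+w$, with pressure $\Pi$, where $w$ is smooth, solenoidal and supported in $\{Z\in I\}$. The corresponding force is

$$
u=u^*+f_0+f_1,\qquad f_1=(\mathcal D-\nu\Delta)w+(w\cdot\nabla)Y+(w\cdot\nabla)w . \tag{10}
$$

*Step 1: patches and time slots.* Let $K=\{|\tau|\ge\varepsilon^5\}\subset\overline\Sigma$. Cover $K$ by $O(\varepsilon^{-15})$ balls of radius $c\varepsilon^5$ centered in $K$, and let $O_j$ be the doubled balls. Choose tame functions $\beta_j$ supported in $O_j$ such that $\sum\beta_j^2\le1$, with equality on $K$.

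By Lemma 3.1(d), if $c$ is small, then $\tau$ differs from its value at the center by at most a tenth of that value's length on a fixed multiple of $O_j$. In particular $|\tau|\ge\varepsilon^5/2$ there.

On $O_j$ there is a tame function $\psi$ with

$$
n\times\nabla_\Gamma\psi=\kappa e,\qquad e=\tau/|\tau|,\qquad \tfrac12\le\kappa\le2 . \tag{11}
$$

To construct it, take normal coordinates on $\Gamma$ whose first axis points along $\tau$ at the center. For each $t$, solve

$$
\partial_1\psi+(\tau_2/\tau_1)\partial_2\psi=0,\qquad \psi=\pm x_2\ \text{ on }x_1=0,
$$

with the sign chosen to give the orientation in (11). The coefficient has Lipschitz constant $O(\varepsilon^{-5})$, and the characteristics have length $O(c\varepsilon^5)$. Hence $\kappa=|\nabla_\Gamma\psi|$ lies in $[\frac12,2]$ for small $c$. Higher derivatives of the characteristic flow satisfy the same linear variational equation with tame sources, so $\psi$ is tame.

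Next choose tame functions $g_j\in C_c^\infty(0,1)$ with disjoint supports and $\int_0^1g_j^2=1$. Let $s$ be the fractional part of $t/\eta^7$. The oscillations on $O_j$ will be switched on only when $s\in\operatorname{supp}g_j$. Thus at most one patch is active at any time.

*Step 2: the phase.* Fix $j$. A *symbol* is a tame function of $(t,x,Z,s,\vartheta)$, where $(t,x)$ lies in the collar over $O_j$, $Z\in I$, $s\in[0,1]$ and $\vartheta\in\mathbb R/2\pi\mathbb Z$. The tame bounds are required to be uniform in $\nu$ and $j$.

Symbols are evaluated at $Z=z/\delta$, at the value of $s$ just defined, and at $\vartheta=\varphi/\eta^{17}$, with $\varphi$ given below. We write $O_*(\eta^m)$ for $\eta^m$ times a symbol. In particular, $z=\delta Z=O_*(\delta)$.

Call a symbol *slow* if it does not depend on $s$ or $\vartheta$. By Lemma 3.1(c) and (d), both $Y$ and $\mathcal DZ=\delta^{-1}Y\cdot n$ are slow symbols. Hence $\mathcal D$ maps slow symbols to slow symbols.

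Since $d$ is parallel to $\tau$ and $\tau\cdot\nabla\psi$ vanishes on $\Gamma$,

$$
\mathcal D\psi=(\partial_t+y^*\cdot\nabla)\psi+O_*(\delta), \tag{12}
$$

with a slow remainder. The first term on the right does not depend on $Z$. Define

$$
\varphi=\psi-\eta^7s\,\mathcal D\psi+\tfrac12\eta^{14}s^2\,\mathcal D^2\psi,\qquad k=\nabla\varphi .
$$

For $0<s<1$ we have $\mathcal D(\eta^7s)=1$, so

$$
\mathcal D\varphi=\tfrac12\eta^{14}s^2\mathcal D^3\psi=O_*(\eta^{14}). \tag{13}
$$

By (12), the gradient of the second term of $\varphi$ is $O_*(\eta^7)$. The $Z$-derivative of the third term contributes a normal vector of order $\eta^{14}/\delta=\eta$. Thus $k$ is a $\vartheta$-independent symbol of the form

$$
k=\nabla_\Gamma\psi+\eta\mu n+O_*(\eta^7),
$$

where $\mu$ is a scalar symbol. It follows that

$$
\begin{gathered}
k\cdot n=O_*(\eta),\qquad k\cdot\tau=O_*(\eta^7),\qquad n\times k=\kappa e+O_*(\eta^7),\\
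|k|^2=\kappa^2+O_*(\eta^2),\qquad \operatorname{div}k=O_*(\eta^{-12}).
\end{gathered} \tag{14}
$$

For $N$ large and $\varepsilon_0$ small, $|k|\ge1/4$.

For any symbol $F$, the chain rule, (13), (14) and $\nu=\varepsilon^{-1}\eta^{26}$ give

$$
\nabla F=\nabla_xF+\eta^{-13}n\,\partial_ZF+\eta^{-17}k\,\partial_\vartheta F, \tag{15}
$$

$$
(\mathcal D-\nu\Delta)F=-\varepsilon^{-1}\eta^{-8}|k|^2\partial_\vartheta^2F+\eta^{-7}\partial_sF+O_*(\eta^{-3}). \tag{16}
$$

The largest terms in the remainder of (16) are those containing $\mathcal D\varphi$, $k\cdot n$ and $\operatorname{div}k$.

*Step 3: streaks, rolls and a temporal corrector.* Define the $\vartheta$-independent symbols

$$
A=\beta_j\,g_j(s)\,\frac{|\tau|}{\kappa}\sqrt{2\varepsilon RS},\qquad
B=-\frac{\varepsilon^{-1}|k|^2A+\eta\,\partial_sA}{S|\tau|},\qquad
A_2=\frac{\varepsilon\,(A\,\partial_ZB-B\,\partial_ZA)}{8|k|^2}. \tag{17}
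$$

Also let

$$
G=R\sum_i\beta_i^2\int_0^s\big(g_i(s')^2-1\big)\,ds',
$$

which extends to a smooth 1-periodic function of $s$. Put $w=w_1+w_2+w_3$, where

$$
\begin{aligned}
w_1&=n\times\nabla\Big(\eta^{17}\kappa^{-1}\big(\eta^4A\sin\vartheta+\tfrac12\eta^8A_2\sin2\vartheta\big)\Big),\\
w_2&=\operatorname{curl}\big(\eta^{26}\kappa^{-1}B\sin\vartheta\;e\big),\\
w_3&=\operatorname{curl}\big(\eta^{20}G\,\tau\times n\big).
\end{aligned}
$$

The streaks $w_1$ and rolls $w_2$ are extended by zero and summed over $j$. All three fields are smooth, and they are exactly solenoidal because $n=\nabla z$. They vanish at $t=0$ and for $Z\notin I$.

From (14) and (15),

$$
\begin{aligned}
w_1&=\kappa^{-1}(n\times k)\big(\eta^4A\cos\vartheta+\eta^8A_2\cos2\vartheta\big)+O_*(\eta^{21})\\
&=\big(\eta^4A\cos\vartheta+\eta^8A_2\cos2\vartheta\big)e+O_*(\eta^{11}),\\
w_2&=\eta^9\kappa^{-1}B\cos\vartheta\;k\times e+\eta^{13}\kappa^{-1}\partial_ZB\sin\vartheta\;n\times e+O_*(\eta^{26}),\\
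w_3&=\eta^7\partial_ZG\,\tau+O_*(\eta^{20}).
\end{aligned} \tag{18}
$$

The components that multiply the fast derivatives in (15) are

$$
\begin{aligned}
w_1\cdot n&=0, & w_1\cdot k&=O_*(\eta^{21}),\\
w_2\cdot n&=\eta^9B\cos\vartheta+O_*(\eta^{16}), & w_2\cdot k&=-\eta^{13}\partial_ZB\sin\vartheta+O_*(\eta^{20}),\\
w_3\cdot n&=O_*(\eta^{20}), & w_3\cdot k&=O_*(\eta^{14}).
\end{aligned}
$$

Therefore, for every symbol $F$,

$$
(w\cdot\nabla)F=\eta^{-4}\big(B\cos\vartheta\,\partial_ZF-\partial_ZB\sin\vartheta\,\partial_\vartheta F\big)+O_*(\eta^{-3})\,\partial_\vartheta F+O_*(\eta^3). \tag{19}
$$

*Step 4: the residual.* Apply (16) to (18). The rolls contribute only $O_*(\eta)$, and we obtain

$$
\begin{aligned}
(\mathcal D-\nu\Delta)w={}&\eta^{-4}\big(\varepsilon^{-1}|k|^2A+\eta\,\partial_sA\big)\cos\vartheta\;e\\
&+4\varepsilon^{-1}|k|^2A_2\cos2\vartheta\;e+\partial_s\partial_ZG\,\tau+O_*(\eta).
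\end{aligned}
$$

The symbol $Y$ is slow, with $\partial_ZY=S\tau+O_*(\eta^{13})$. Hence (19) gives

$$
(w\cdot\nabla)Y=\eta^{-4}BS|\tau|\cos\vartheta\;e+O_*(\eta^3).
$$

Since $w=\eta^4A\cos\vartheta\,e+O_*(\eta^7)$, it also gives

$$
\begin{aligned}
(w\cdot\nabla)w&=\big(B\,\partial_ZA\cos^2\vartheta+A\,\partial_ZB\sin^2\vartheta\big)e+O_*(\eta)\\
&=\tfrac12\partial_Z(AB)\,e+\tfrac12\big(B\,\partial_ZA-A\,\partial_ZB\big)\cos2\vartheta\;e+O_*(\eta).
\end{aligned}
$$

The choice of $B$ in (17) cancels the first harmonic, and the choice of $A_2$ cancels the second. Moreover, as an identity of symbols,

$$
\tfrac12AB=-\beta_j^2g_j^2R\,|\tau|+O_*(\eta).
$$

Where no patch is active, the same calculation holds with $A=B=A_2=0$. In all cases,

$$
f_1=-R'\tau\sum_i\beta_i^2g_i^2+\partial_s\partial_ZG\,\tau+O_*(\eta)=-R'\tau\sum_i\beta_i^2+O_*(\eta). \tag{20}
$$

*Step 5: conclusion.* The factor $1-\sum\beta_i^2$ vanishes on $K$. Off $K$ we have $|R'\tau|\le C\varepsilon^{-4}\varepsilon^5$. Thus (9), (10) and (20) give

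$$
|u-u^*|\le C\varepsilon+C\varepsilon^{-N'}\eta,\qquad \eta=(\varepsilon\nu)^{1/26}.
$$

The first derivatives of the smooth field $f_1$ are bounded by $C\varepsilon^{-N'}\eta^{-17}\le C\varepsilon^{-N'}\delta^{-2}$. Further, $w=O_*(\eta^4)$ and $\nabla w=O_*(\delta^{-1})$.

Only finitely many tame bounds have been used. Taking $N$ large and then $\varepsilon_0$ small proves (a) and (c). Lemma 3.2 gives (b), and Lemma 3.1(f) gives (d). By Lemma 3.1(e), $y_t$ and $\nabla^2y$ are bounded, so $y$ is a strong solution. $\square$

Parts (b) and (c) of the theorem imply

$$
\|y-y^*\|_{L^\infty(L^2)}^2+\nu E(y)\le C\varepsilon^{-2N-2}\sqrt\nu . \tag{21}
$$

**Corollary 4.2 (Vanishing Forces)** *There is an absolute constant $\sigma>0$ with the following property. For every Euler pair with $y^*(0)\in V$ and all small $\nu$, there are a force $u_\nu$ and a strong solution $y_\nu$ of (2) with $y_\nu(0)=y^*(0)$ and*

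$$
\|u_\nu-u^*\|_{C^\sigma(\overline Q)}\le C\nu^\sigma,\qquad \|y_\nu-y^*\|_{L^\infty(L^2)}^2+\nu E(y_\nu)\le C\nu^{1/4}.
$$

**Proof:** Take $\varepsilon=\nu^\theta$ with $\theta=1/(8N+8)$. The second bound is (21). Interpolation in Theorem 4.1(a) gives $\|u_\nu-u^*\|_{C^\sigma}\le C\nu^{\theta(1-2\sigma)-4\sigma}$, so $\sigma=\theta/8$ suffices. $\square$

**Corollary 4.3 (Generic Fixed Force)** *Let $y_0\in V$ be smooth. Let $\mathcal X$ be the closure in $C^\sigma(\overline Q)$ of the forces of Euler pairs starting from $y_0$. For every $u$ in a dense $G_\delta$ subset of $\mathcal X$, there is a sequence $\nu_i\to0$ along which (2), with this force and initial value $y_0$, has strong solutions $y_i$ with $\nu_iE(y_i)\to0$. They converge in $C([0,T];H)$ to a weak Euler solution satisfying the energy equality.*

**Proof:** Let $\mathcal G_m$ consist of those $u\in\mathcal X$ which, for some $\nu<1/m$, have a strong solution with $\nu E<1/m$. This set is open by the stability of strong solutions and dense by Corollary 4.2.

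Let $\mathcal G'_m$ consist of those $u\in\mathcal X$ for which $e^{MT}\sqrt T\|u-u^*\|_{L^2}<1/m$ for some Euler pair starting from $y_0$, with $M$ as in Lemma 2.1. This set is also open and dense.

By Baire's theorem, the intersection of all these sets is dense. For $u$ in the intersection, choose $(\nu_i,y_i)$ according to $\mathcal G_i$. Estimate (6) gives $\limsup_{i,i'\to\infty}\|y_i-y_{i'}\|_{L^\infty(L^2)}\le2/m$ for every $m$. The sequence is therefore Cauchy, and we may pass to the limit in the equation and in the energy equality. $\square$

**Remark 4.4 (Role of the Dimension)** The phase is nearly constant along both the normal and the shear direction. It can therefore oscillate rapidly without being tilted by the layer. A planar flow has no third direction for such a phase.

## 5 Asymptotics of the Minimum Value Function

We regard **(P)** as a problem over admissible controls and associated weak solutions. Let $J_0$ denote (1) with $\alpha_R=0$.

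**Assumption 5.1** *We have $y_Q\in L^2(Q)$, $y_T\in H$ and $a,b\in L^\infty(Q)$. There is an Euler pair with $y^*(0)=y_0\in V$ and $a+m\le u^*\le b-m$ componentwise, for some $m>0$.*

For example, one may take $u^*=0$ and $b=-a=m$ with any $m>0$, as long as the unforced Euler flow is smooth on $[0,T]$. Minimizers of **(P)** exist by the usual compactness argument for weak solutions. The constants below may depend on $m$, but not on $\nu$ or $\alpha_R$.

**Theorem 5.2** *Under Assumption 5.1, for all small $\nu$ and all $\alpha_R\ge0$,*

$$
\Phi(\nu)\le J_0(y^*,u^*)+C\big(\nu^{1/4}+\alpha_R\,\nu^{-1/2}\big). \tag{22}
$$

*In particular, for fixed $\alpha_R>0$, every optimal state has dissipation $\nu E(y)=O(\sqrt\nu)$.*

**Proof:** Fix $\varepsilon$ so small that the force in Theorem 4.1 is admissible. Parts (a) and (b) of that theorem give $\|u-u^*\|_{L^2(Q)}\le C\nu^{1/4}$. Insert $(y,u)$ into $J$ and use (21). $\square$

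If the bounds are wide enough to hold the fluid at $y\equiv y_0$, then $\Phi$ stays bounded. The next result shows that narrow bounds behave differently.

**Proposition 5.3 (Narrow Bounds)** *Let $(y^*,u^*)$ be an Euler pair with $y^*(0)\in V$ and $U\not\equiv0$. There are $m_0,c>0$ such that, for small $\nu$, every weak solution with $y(0)=y^*(0)$ and $\|u-u^*\|_{L^\infty}\le m_0$ satisfies $E(y)\ge c\log(1/\nu)$.*

**Proof:** The tangential part of $u^*-\nabla\pi^*$ does not vanish identically on $\Sigma$. Otherwise $|U|^2$ would be transported by $U$ and would remain zero. We may therefore choose a smooth tangential field $\xi$, vanishing near $t=0$ and $t=T$, with

$$
\int_\Sigma(u^*-\nabla\pi^*)\cdot\xi=1 .
$$

Let $\Theta_0$ be $\xi\times n$ multiplied by a fixed collar cutoff. Write its curl in Helmholtz form, $\operatorname{curl}\Theta_0=\zeta+\nabla p$. The field

$$
v_\ell=\operatorname{curl}\big((1-\chi(z/\ell))\Theta_0\big)-\zeta+\zeta_\ell
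=\nabla p-\ell^{-1}\chi'(z/\ell)\,\xi+\big(\zeta_\ell-\chi(z/\ell)\operatorname{curl}\Theta_0\big)
$$

is solenoidal, compactly supported in $Q$, and bounded in $L^1(Q)$. The last bracket is supported in $z\le2\ell$ and satisfies (4). Euler's equation gives

$$
\int_Qu\cdot v_\ell=\int_Q(u-\nabla\pi^*)\cdot v_\ell=1-\int_Q\big((y^*\cdot\nabla)\nabla p\big)\cdot y^*+O(m_0+\ell).
$$

Test (2) with $v_\ell$. Using $(y,\nabla p_t)=0$ and Hardy's inequality, we find

$$
1\le C\Big(m_0+\ell+\|y-y^*\|_{L^2(Q)}+\sqrt{\ell E}+\ell E+\nu\ell^{-3/2}\sqrt E\Big)+C\int_{Q\cap\{\ell<z<2\ell\}}\frac{|y|^2}{z^2}.
$$

We may assume $E\le\log(1/\nu)$. Let $\nu^{1/2}\le\ell\le\nu^{1/4}$. By (6), the first term on the right is at most $1/2$ when $m_0$ and $\nu$ are small. Summing over dyadic $\ell$ in this range and applying Hardy's inequality proves the claim. $\square$

The exact growth of $\Phi$ between $\log(1/\nu)$ and $\nu^{-1/2}$ remains open.

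We turn to the stability of optimal solutions at $\nu=0$. The following hypothesis is a quantitative version of the smallness of the adjoint discussed in [9, Remark 3.6]. The use of such a bound to certify global optimality follows [1].

**Assumption 5.4 (Nominal Solution and Coercivity)** *For the pair in Assumption 5.1, the field $\lambda^*=\gamma u^*$ is solenoidal and tangent to $\Gamma$. It satisfies*

$$
-\lambda^*_t+(\nabla y^*)^\top\lambda^*-(y^*\cdot\nabla)\lambda^*=-\alpha_Q(y^*-y_Q)\ \text{ modulo gradients},\qquad \lambda^*(T)=-\alpha_T(y^*(T)-y_T). \tag{23}
$$

*Moreover, with $M=\|\nabla y^*\|_{L^\infty}$,*

$$
\big(2\|\nabla\lambda^*\|_{L^\infty}-\alpha_Q\big)\,T^2e^{2MT}<\gamma . \tag{24}
$$

This does not require $y^*$ to be small. The force of any Euler pair can be made solenoidal and tangent by changing the pressure. If $\alpha_Q,\alpha_T>0$, then (23) defines suitable targets, and (24) holds whenever $\alpha_Q\ge2\gamma\|\nabla u^*\|_{L^\infty}$.

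**Theorem 5.5** *Let Assumptions 5.1 and 5.4 hold. Then $(y^*,u^*)$ minimizes $J_0$ among Euler pairs starting from $y_0$. For small $\nu$ and $\nu\le\alpha_R\le\sqrt\nu$, every global minimizer $(y,u)$ of **(P)** satisfies*

$$
|\Phi(\nu)-J_0(y^*,u^*)|+\|u-u^*\|_{L^2(Q)}^2+\|y-y^*\|_{L^\infty(L^2)}^2\le C\Big(\frac{\alpha_R}{\sqrt\nu}+\frac{\nu}{\alpha_R}\Big). \tag{25}
$$

*For $\alpha_R=\nu^{3/4}$ the right-hand side is $O(\nu^{1/4})$.*

**Proof:** Put $w=y-y^*$ and $v=u-u^*$. Apply (5) with $\zeta=\lambda^*$ and subtract the corresponding exact identity for $y^*$. By (23),

$$
\alpha_T(y^*(T)-y_T,w(T))+\int_0^T\big[\alpha_Q(y^*-y_Q,w)+\gamma(u^*,v)\big]dt=-\int_0^T((w\cdot\nabla)\lambda^*,w)\,dt+O(\varrho).
$$

The left-hand side is the linear part of $J_0(y,u)-J_0(y^*,u^*)$. Hence, by (6), (24) and Young's inequality, there is $\rho>0$ with

$$
\begin{aligned}
J_0(y,u)-J_0(y^*,u^*)&\ge\frac\gamma2\|v\|_{L^2(Q)}^2-\frac12\big(2\|\nabla\lambda^*\|_{L^\infty}-\alpha_Q\big)\|w\|_{L^2(Q)}^2-C\varrho\\
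&\ge\rho\|v\|_{L^2(Q)}^2-C\varrho .
\end{aligned}
$$

For a competing Euler pair the same argument applies with $\varrho=0$. This proves the first assertion.

Since $\alpha_R\le\sqrt\nu$, we have $C\varrho\le\frac14\alpha_RE(y)+C'\nu/\alpha_R$. Let $r$ denote the bracket in (25), and note that $r\ge2\nu^{1/4}$. Together with (22), we obtain

$$
\rho\|v\|_{L^2(Q)}^2+\tfrac14\alpha_RE(y)-C'r\le\Phi(\nu)-J_0(y^*,u^*)\le Cr .
$$

This bounds the first two terms of (25) and gives $\varrho\le Cr$. Estimate (6) bounds the third term. $\square$

## 6 Stationary Outer Flows

The construction uses the Euler pair only in a collar of the wall, so it also applies outside a body. Let $\Omega\subset\mathbb R^3$ be an exterior domain with smooth compact boundary. Let $y^*$ be the stationary potential flow with a given constant velocity at infinity. Then $u^*=0$ and $\Delta y^*=0$, and d'Alembert's theorem states that $\int_\Gamma\pi^*n\,dS=0$; see, e.g., [18].

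**Theorem 6.1** *For every $m>0$ there are $C_m,\nu_m>0$ such that, for $0<\nu\le\nu_m$, system (2) has a time-periodic solution $(y,\pi,u)$ on $\mathbb R\times\Omega$ with the following properties.*

*(a) $|u|\le m$, $|y|\le C_m$ and $|\nabla y|\le C_m\nu^{-1/2}$.*

*(b) $u=0$ and $y=y^*$ wherever $z\ge C_m\sqrt\nu$.*

*(c) At every time, the total force on the body, $\int_\Omega|u|\,dx$ and $\int_\Omega|u\cdot y|\,dx$ are bounded by $C_m\sqrt\nu$.*

**Proof:** By Lemma 3.1(f), the mean layer is stationary. In Step 1 of the proof of Theorem 4.1 we may therefore take the patches, $\beta_j$ and $\psi$ independent of $t$. All fields then depend on time only through $s$, and so have period $\eta^7$. Fixing $\varepsilon$ small in terms of $m$ gives (a), (b) and the two integral bounds.

By (8), $\pi=\Pi$ differs from $\pi^*$ by at most $C_m\sqrt\nu$. By (a), the viscous stress obeys the same bound. Integrating over $\Gamma$ and using d'Alembert's theorem bounds the force on the body. $\square$

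We do not claim that these periodic solutions are stable.
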